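# Tuning the Penalized Conic Relaxation of Optimal Power Flow Is NP-Hard Even on Convex Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the semidefinite programming (SDP) relaxation of security-constrained optimal power flow (SCOPF) is inexact, a common remedy is to penalize the reactive generation and the losses of selected lines until the solution has rank 1. We prove three limits of this method, using instances with fixed voltage magnitudes and lower limits on reactive injections. First, deciding whether some choice of coefficients and lines yields rank 1 is strongly NP-hard. This holds for lossless stars with generator contingencies on which SCOPF itself is a feasible linear program. Second, on lossless $n$-bus paths without contingencies, where the original problem is a feasible convex program, the successful values of a uniform penalty coefficient can form $2^{\Omega(n)}$ separate windows. Deciding whether a window exists is NP-hard for data written in binary. Third, for every $k$ there is a feasible instance of treewidth $k$ whose SDP solutions have rank at least $k+1$ under all nonnegative reactive and line-loss penalties.

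## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest operating point of an AC network. Its security-constrained version also requires feasibility after specified outages. Both problems have an SDP relaxation, which solves them globally when it has a rank-1 solution [1], [2]. The relaxation can be inexact even on trees, and lower limits on generation are a known cause [3].

Madani, Ashraphijuo and Lavaei [1] showed that the relaxed SCOPF has a solution of rank at most the treewidth of the network plus one. To lower the rank further, they combined the reactive-power penalty of [4] with a loss penalty on a set of lines. Their heuristic uses bisection on the first coefficient to reduce the number of "problematic" lines, and then penalizes those that remain. On their benchmarks, a uniform penalty also works over a wide range of coefficients.

Later work has used individual line weights [5], moment constraints [6] and other penalty functions [7]. The closest study of the method's limits is [8], which shows numerically that penalties can fail to produce feasible or near-optimal points. AC feasibility is also known to be NP-hard on trees [9] and strongly NP-hard in general [10]. Those reductions leave open whether a penalty can be tuned efficiently when the power flow problem itself is easy.

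In this paper, we show that it cannot, unless P = NP. In our hard instances, the original problem is feasible and convex in the active line flows, so the difficulty lies entirely in choosing the penalty. We also show that line-loss and reactive penalties cannot improve the worst-case rank bound of [1]. We know of no earlier complexity lower bound for tuning these penalties.

Two ideas are borrowed. The description of a line by a planar convex region comes from work on tree networks [11]. Encoding PARTITION by two slightly different copies of a gadget with exponentially many states is an idea of Disser and Skutella [12], who used it for minimum-cost flow algorithms. Exponentially long regularization paths were previously found for support vector machines [13] and the Lasso [14].

*Notations:* The imaginary unit is $\mathrm i$, and $(\cdot)^*$ denotes the conjugate transpose. For $|p|\le b$, define $h_b(p)=b-\sqrt{b^2-p^2}$ and $h=h_1$. The function $h$ is even and strictly convex, and $h(p)\ge p^2/2$. Near zero, $h(p)=\frac{p^2}{2}(1+O(p^2))$ and $h'(p)=p(1+O(p^2))$. Every $O(\cdot)$ hides an absolute constant.

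## II. PROBLEM FORMULATION

### A. Penalized relaxation

We use a special case of the model in [1]. A connected network operates in a base case $r=0$ and contingencies $r=1,\dots,c$. All voltage magnitudes equal 1, and all angle limits equal $90^\circ$. Write $\mathbf W^{(r)}=\mathbf V^{(r)}(\mathbf V^{(r)})^*$ for the voltage vector $\mathbf V^{(r)}$. The power entering a line of admittance $y_{lm}$ at bus $l$ is

$$S^{(r)}_{lm}=(1-W^{(r)}_{lm})\,y_{lm}^*. \tag{1}$$

SCOPF minimizes a linear generation cost. Its constraints bound the bus injections, the apparent line flows, and the deviations of active generation from the base case. These limits may depend on $r$, and limits that we do not mention are too large to bind. A generator outage sets that generator's output to zero.

We specify instances through net injections. Adding loads and shifting the generator limits makes all active generation nonnegative. A positive lower limit on a net reactive injection represents a capacitive load that the local generator cannot fully absorb.

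The relaxation allows any $\mathbf W^{(r)}\succeq0$ with unit diagonal and $\operatorname{Re}W^{(r)}_{lm}\ge0$ on the lines, subject to the same limits. The formulation in [1] places these matrices in one larger matrix, whose other entries play no role [1, Theorems 1 and 2].

**Penalized SDP relaxation:** Given $\varepsilon_b,\varepsilon_l\ge0$ and a set $\mathcal L^{\rm prob}$ of scenario–line pairs, minimize

$$\text{cost}+\varepsilon_b\sum_{r,k}Q^{(r)}_{G_k}+\varepsilon_l\sum_{(r,l,m)\in\mathcal L^{\rm prob}}\big|S^{(r)}_{lm}+S^{(r)}_{ml}\big| \tag{2}$$

over the relaxed feasible set, where $Q^{(r)}_{G_k}$ is the reactive generation at bus $k$.

**Definition 1.** *The **defect** of a relaxed point is the maximum of $1-|W^{(r)}_{lm}|$ over all scenarios and lines. A penalty **succeeds** if every solution of (2) has defect zero. It **fails by $d$** if every solution has defect at least $d$.*

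The number $1-|W^{(r)}_{lm}|$ is the smaller eigenvalue of the line's $2\times2$ block. The defect vanishes exactly when every $\mathbf W^{(r)}$ has rank 1. Our reductions separate success from failure by a positive margin. They therefore also apply if success only requires one rank-1 solution.

### B. Lossless trees

Let the network be a tree with admittances $y_e=-\mathrm ib_e$. By (1), line $e=(l,m)$ carries the active flow $p_e=b_e\operatorname{Im}W_{lm}$. It draws the reactive power $q_e=b_e(1-\operatorname{Re}W_{lm})$ at each end. Up to a constant, (2) equals the cost plus $\sum_{r,e}w_e^{(r)}q_e^{(r)}$. The weight $w_e^{(r)}$ is $2\varepsilon_b+2\varepsilon_l$ on $\mathcal L^{\rm prob}$ and $2\varepsilon_b$ elsewhere.

Assume that there are no apparent-flow limits and that positive reactive lower limits occur only at leaves. Such a limit reads $q_e\ge\underline q_e$ with $0<\underline q_e<b_e$, and we call $e$ a **test line**. Put $\underline q_e=0$ on the other lines. Assume also that no end of a test line has a reactive upper limit.

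Let $\mathcal P$ be the compact convex set of active flows that satisfy the active-power constraints, the bounds $|p_e|\le b_e$, and the reactive upper limits evaluated at $q_e=h_{b_e}(p_e)$.

**Lemma 1.** *Under these assumptions:*

i) *SCOPF is equivalent to minimizing the cost over those $p\in\mathcal P$ that pass every test $h_{b_e}(p_e^{(r)})\ge\underline q_e^{(r)}$.*

ii) *The active flows of every solution of (2) minimize over $\mathcal P$ the convex function*

$$\Phi(p)=\text{cost}(p)+\sum_{r,e}w^{(r)}_e\max\{h_{b_e}(p^{(r)}_e),\underline q^{(r)}_e\}. \tag{3}$$

*If $w_e^{(r)}>0$, then $q_e^{(r)}$ equals the corresponding maximum.*

iii) *If all weights are positive and a minimizer of $\Phi$ passes every test strictly, then the penalty succeeds. So do all sufficiently close coefficients.*

*Proof.* On a tree, the line entries have a positive semidefinite completion exactly when $|W_{lm}|\le1$ on every line [1, Theorem 1]. Together with the angle limit, this says $h_{b_e}(p_e)\le q_e\le b_e$. Rank 1 means that the first inequality is always an equality, which proves (i).

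For fixed $p$, the smallest admissible $q_e$ is the maximum in (3). This choice is feasible exactly when $p\in\mathcal P$, which proves (ii).

In (iii), $\Phi$ is strictly convex near the given minimizer, so that minimizer is unique. Part (ii) then gives defect zero. By compactness, the minimizers for nearby coefficients are close to it and also pass every test strictly. $\square$

Without test lines, every positive uniform penalty therefore succeeds on a feasible instance. With test lines, the relaxation discards the tests, and the penalty must steer the minimizer to a point that passes them.

## III. SELECTION OF PENALIZED LINES

In this section, all three parameters of (2) may be chosen freely. We reduce from SET SPLITTING, which is NP-complete [15]. Its input consists of $M\ge1$ subsets of $\{1,\dots,N\}$, each of size at most three. It asks for a vector in $\{0,1\}^N$ that is constant on none of them.

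**Star construction:** Put $c=2M+3$ and $\kappa=1/(2400c)$. Join a hub to the leaves $1,\dots,N,u,v,o$ and a test leaf $T$, using lines with $b_e=1$.

In the base case, each leaf $i\ne T$ has no load and generates

$$x_i=\tfrac1{10}+\kappa z_i,\qquad 0\le z_i\le1.$$

The active injection at $T$ is zero, and the hub balances the system. Only base-case generation is priced. The hub has price 6 and leaf $i$ has price $6-\lambda_i$, where

$$\lambda_1=\dots=\lambda_N=\lambda_v=1,\qquad \lambda_u=5,\qquad \lambda_o=\frac1{10(c+1)}.$$

The cost is thus a constant minus $\sum_i\lambda_ix_i$.

Write $z(S)=\sum_{i\in S}z_i$ and consider the $c$ inequalities

$$z(S)\ge\tfrac12,\qquad |S|-z(S)\ge\tfrac12\qquad\text{for each input set }S, \tag{4a}$$

$$z_o\ge\tfrac12,\qquad 1-z_u\ge\tfrac14,\qquad z_u+z_v\ge\tfrac54. \tag{4b}$$

The $r$-th has the form $t_r(z)\ge\alpha_r$, where $t_r$ is $z(S_r)$ or $|S_r|-z(S_r)$. Define contingency $r$ as follows:

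1) The generators in $S_r$ keep their base-case output. The other leaf generators, except the one at $T$, are out of service.
2) The hub's active injection is fixed at $-|S_r|/10$ or $-|S_r|(1/10+\kappa)$, according to the form of $t_r$. Bus $T$ balances the system, so its line carries a flow of magnitude $\kappa t_r(z)$.
3) Bus $T$ has the reactive lower limit $h(\kappa\alpha_r')$, where $\alpha_r'=\alpha_r/(1+\kappa^2\alpha_r^2/4)$.

The last choice makes $h(\kappa\alpha'_r)$ rational and gives $\alpha_r-0.01<\alpha_r'<\alpha_r$. All numerators and denominators are polynomially bounded. At every feasible operating point, all line angles are below $6^\circ$.

**Theorem 1.** *The constructed SCOPF instance is equivalent to a feasible linear program. If a splitting exists, some penalty $(\varepsilon_b,\varepsilon_l,\mathcal L^{\rm prob})$ succeeds. Otherwise, every penalty fails by $\kappa^2/40$. Hence, deciding whether a successful penalty exists is strongly NP-hard on these instances.*

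*Proof.* The set $\mathcal P$ is parametrized by the cube $[0,1]^{N+3}$. Since $t_r\ge0$ on the cube, the tests are the linear inequalities $t_r(z)\ge\alpha_r'$. They hold when $z_v=z_o=1$ and all other coordinates equal $1/2$. This proves the first assertion.

Put $\beta=2\varepsilon_b$ and $\Lambda=2\varepsilon_b+2\varepsilon_l$. Let $\omega_i$ be the total weight of line $i$ over the scenarios in which generator $i$ runs. Call $i$ *selected* if its line belongs to $\mathcal L^{\rm prob}$ in one of those scenarios. Then $\omega_i\ge\Lambda$ if $i$ is selected, and $\omega_i\le(c+1)\beta$ otherwise. Up to a constant,

$$\Phi=\sum_i\big(\omega_ih(x_i)-\lambda_ix_i\big)+\sum_{r=1}^cF_r,$$

where $F_r$ is the term of the test line in contingency $r$. Each $F_r$ is nondecreasing in $t_r$. It is Lipschitz in each $x_i$ with constant $\Lambda h'(3\kappa)\le4\kappa\Lambda$. Also, $1/10\le h'(x_i)\le1/9$.

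Suppose that some penalty has a solution of defect less than $\kappa^2/40$. If $t_r\le\alpha_r-1/4$ for some $r$, the entry of the test line would satisfy

$$|W^{(r)}_{lm}|^2\le\kappa^2t_r^2+1-\kappa^2(\alpha_r')^2\le1-\kappa^2(\alpha_r'-t_r)^2\le1-\kappa^2/20.$$

This contradicts the bound on the defect. Hence $t_r>\alpha_r-1/4$ for all $r$. In particular, $z_o>0$, $0<z_u<1$ and $z_v>0$. Optimality along three feasible directions now restricts the coefficients.

- Lowering $x_o$ increases no $F_r$. Thus $\beta\le\omega_o\le10\lambda_o$, and every unselected $i$ has $\omega_i\le1$.
- Raising $x_u$ and lowering $x_v$ equally increases no $F_r$. Thus $\omega_uh'(x_u)\ge\lambda_u-\lambda_v=4$, so $\omega_u\ge36$ and $u$ is selected. Generator $u$ runs in three scenarios, so $\Lambda\ge12$.
- Lowering $x_u$ alone gives $\Lambda/10\le\omega_uh'(x_u)\le5+8\kappa\Lambda$. Thus $\Lambda\le60$.

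Consequently, $\sum_rF_r$ has Lipschitz constant at most $240\kappa c=1/10$ in each coordinate. For $i\le N$, the one-sided derivatives of $\Phi$ in $x_i$ are

$$\ge\tfrac{12}{10}-1-\tfrac1{10}>0\ \text{ if $i$ is selected},\qquad \le\tfrac19-1+\tfrac1{10}<0\ \text{ otherwise}. \tag{5}$$

So $z_1,\dots,z_N\in\{0,1\}$. The left sides of (4a) are positive, and this vector is therefore a splitting.

Conversely, take a splitting and extend it by $z_u=1/2$ and $z_v=z_o=1$. This point passes every test strictly. Put $\beta=\lambda_o$. Let $\mathcal L^{\rm prob}$ consist of the base-case lines of $u$ and of those $i\le N$ with $z_i=0$. At this point,

$$\partial\Phi/\partial x_u=(\Lambda+2\beta)h'(x_u)-5+\zeta,$$

where $|\zeta|\le8\kappa\beta$ and $\zeta$ does not depend on $\Lambda$. Choose $\Lambda\in[44,51]$ so that this derivative vanishes.

The estimates (5) apply to $1,\dots,N$ and to $v$. The derivative in $x_o$ is at most $2\beta/9+4\kappa\beta-\lambda_o<0$. The point therefore minimizes $\Phi$ over the cube, and the penalty succeeds by Lemma 1(iii). $\square$

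## IV. SEARCH FOR THE PENALTY COEFFICIENT

We now take $c=0$ and penalize all lines. On a lossless network, (2) then depends only on $\varepsilon=\varepsilon_b+\varepsilon_l$. This setting covers both the uniform penalty of [1] and its bisection over $\varepsilon_b$.

The construction uses the fact that a line's reactive consumption does not depend on the direction of its flow. A binding reactive limit therefore maps two flows on one line to the same flow on the next. Repeating this $N$ times produces $2^N$ branches.

### A. Construction of a path network

Let $a_0,\dots,a_N$ be integers, with $N\ge1$. For a sufficiently large absolute integer constant $C$, define

$$A=1+\sum_{j=0}^N|a_j|,\qquad \eta=\frac1{CNA\,4^N},\qquad \rho=\eta^{N+2}.$$

Put $\mu_j=\eta^j$ for $1\le j\le N$ and $\mu_{N+1}=\rho$. Let $\gamma=7/25$ and $\gamma'=h'(\gamma)=7/24$.

The path has a central section and two arms of $N+1$ sections each. Every section has three lines, so there are $n=6N+10$ buses. The two end lines have $b_e=\rho$, and all others have $b_e=1$.

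The two inner buses of a section have fixed active injections. The section's three flows, measured from left to right, are therefore determined by one variable. Call the central variable $x_0$. Number the variables of an arm $x_1,\dots,x_{N+1}$ going outward, with tildes on the right arm when needed.

In each arm, write $f_j=x_j-\delta_j$ for $0\le j\le N$, where

$$\delta_j=0\ \text{ on the left},\qquad \delta_j=4^{N+1-j}\rho\,a_j\ \text{ on the right}.$$

Note that $\sum_j|\delta_j|\le\eta^{N+1}$. The fixed injections are chosen to give the flows in Table I.

| Section | First line | Second line | Third line |
|---|---|---|---|
| Central, left to right | $f_0$ | $\gamma+x_0$ | $\tilde f_0$ |
| Arm section $j\le N$, outward | $4\mu_j+x_j$ | $x_j-\gamma$ | $f_j$ |
| Arm section $N+1$, outward | $4\rho+x_{N+1}$ | $x_{N+1}-\gamma$ | $x_{N+1}$ |

TABLE I: Active flows on the path.

The bus between sections $j-1$ and $j$ has free active injection and the reactive upper limit $17\mu_j^2/2$. Each end bus has an active limit enforcing $x_{N+1}\ge0$ and the reactive lower limit $\rho/200$. Thus, in each arm, the constraints defining $\mathcal P$ are

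$$h(f_{j-1})+h(4\mu_j+x_j)\le\tfrac{17}2\mu_j^2\quad(1\le j\le N+1),\qquad x_{N+1}\ge0. \tag{6}$$

Lemma 2 below shows that the bounds $|p_e|\le b_e$ never bind.

Generation has price 1 to the left of the middle line and $1+2\gamma'$ to its right. The cost is a constant minus $2\gamma'x_0$. All data are rational and have polynomial bit length.

### B. Binding reactive limits

Call an arm's sequence $(x_0,\dots,x_{N+1})$ **tight** if it satisfies (6) with all $N+1$ reactive limits binding. For a tight sequence, define

$$\sigma_j=\operatorname{sign}f_{j-1},\qquad \tau_0=1,\qquad \tau_j=-\sigma_j\tau_{j-1}\qquad(1\le j\le N).$$

We call $\tau\in\{\pm1\}^N$ its **pattern**. For any sequence satisfying (6), define

$$s_j=\frac{h'(f_{j-1})}{h'(4\mu_j+x_j)}\qquad(1\le j\le N+1).$$

**Lemma 2.** *The two arms have the following properties.*

i) *Constraints (6) imply $x_{N+1}<\rho/8$, $|f_N|\le\rho$, $|x_j|\le2\eta^{j+1}$ for $j\le N$, and $|s_j|\le1/4+O(\eta)$ for all $j$.*

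ii) *In a tight sequence, $f_{j-1}=\sigma_j\mu_j(1+O(\eta))$ and $s_j=\sigma_j/4+O(\eta)$ for $j\le N$.*

iii) *Every pattern and every value $f_N\in[-\rho/4,\rho/4]$ determine a tight sequence. It depends continuously on $f_N$ and has $x_{N+1}>\rho/10$.*

iv) *If tight sequences of the two arms have the same pattern $\tau$, then*

$$\tau_N\frac{\tilde f_N-f_N}{4\rho}=(1+O(N\eta))\frac{\tilde x_0-x_0}{4^{N+1}\rho}-\sum_{j=0}^N\tau_ja_j+O(NA\eta). \tag{7}$$

*Tight sequences with $\tilde x_0=x_0$ always have the same pattern.*

*Proof.* Since $h(p)\ge p^2/2$, (6) gives

$$f_{j-1}^2+(4\mu_j+x_j)^2\le17\mu_j^2.$$

For $j=N+1$, this yields $|f_N|\le\rho$ and $x_{N+1}\le(\sqrt{17}-4)\rho<\rho/8$. It follows that $|x_N|\le2\eta^{N+1}$.

If $j\le N$ and $|x_j|\le2\eta\mu_j$, the same inequality gives $|f_{j-1}|\le(1+8\eta)\mu_j$. Since $|\delta_{j-1}|\le\eta\mu_j$, we obtain $|x_{j-1}|\le2\mu_j$. Backward induction and the expansion of $h'$ prove (i). At equality in (6), the expansion of $h$ gives $f_{j-1}^2=\mu_j^2(1+O(\eta))$, which proves (ii).

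For (iii), observe that $h(\rho/4)+h(4.1\rho)<17\rho^2/2$. The last equality in (6) therefore determines a value $x_{N+1}>\rho/10$. For $j=N,\dots,1$, the quantity

$$\tfrac{17}2\mu_j^2-h(4\mu_j+x_j)=\mu_j^2\big(\tfrac12+O(\eta)\big)$$

is positive. We can thus solve continuously for $f_{j-1}$ with the prescribed sign, and the bounds in (i) persist.

For (iv), suppose that the arms share the sign $\sigma_j$. Subtract their $j$-th equalities and apply the mean value theorem to both terms. By (i) and (ii),

$$\tilde f_j-f_j=-\frac{\sigma_j}4(1+O(\eta))(\tilde f_{j-1}-f_{j-1})-4^{N+1-j}\rho\,a_j. \tag{8}$$

Put $e_j=\tau_j(\tilde f_j-f_j)/(4^{N+1-j}\rho)$. Then

$$e_0=\frac{\tilde x_0-x_0}{4^{N+1}\rho}-a_0,\qquad e_j=(1+O(\eta))e_{j-1}-\tau_ja_j.$$

Unrolling this recursion gives (7).

Finally, suppose that $\tilde x_0=x_0$ and that the first $j-1$ signs agree, where $j\le N$. By (8), $|\tilde f_{j-1}-f_{j-1}|\le\eta^{N+1}<\mu_j$. By (ii), opposite $j$-th signs would make this difference exceed $\mu_j$. All signs therefore agree. $\square$

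### C. Successful coefficients

For each pattern, define

$$I_\tau=\Big\{\varepsilon>0:\ \Big|\frac1\varepsilon-1+2\sum_{j=1}^N\tau_j4^{-j}\Big|\le4^{-N}\Big\}.$$

These closed intervals lie in $[1/2,4]$ and do not depend on the integers $a_j$. They are pairwise disjoint, because their centers in the variable $1/\varepsilon$ are at least $4\cdot4^{-N}$ apart. Call $\tau$ **balanced** if $a_0+\sum_{j=1}^N\tau_ja_j=0$.

**Theorem 2.** *For the path constructed above:*

i) *OPF is feasible and is equivalent to a convex program in the active flows.*

ii) *If $\tau$ is balanced, then $I_\tau$ contains an open interval of successful coefficients.*

iii) *Every $\varepsilon\ge0$ outside the intervals of the balanced patterns fails by $1/200$.*

*Proof.* Since $x_{N+1}\ge0$, each of the two tests is a lower bound on an end flow. Lemma 1(i) then gives convexity. Take $x_0=0$ and, in each arm, $x_j=\delta_j$ for $1\le j\le N$ and $x_{N+1}=\rho/10$. This point satisfies (6) and both tests strictly. This proves (i) and gives Slater's condition for $\mathcal P$.

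Up to a constant, $\Phi=-2\gamma'x_0+2\varepsilon H$, where $H$ is the sum of the maxima in (3). By Table I and Lemma 2(i), every subgradient of $H$ on $\mathcal P$ satisfies

$$\frac{\partial_0H}{\gamma'}=1+O(\eta),\qquad -\frac{\partial_jH}{\gamma'}=1+O(\eta)\ \ (1\le j\le N),\qquad \frac12\le-\frac{\partial_{N+1}H}{\gamma'}\le1+O(\eta).$$

For the last bound, the end line contributes a number between $0$ and $h'(1/8)<0.44\gamma'$.

Let $\varepsilon>0$ and consider a point of $\mathcal P$ with both end flows positive. Divide $\Phi$ by $2\gamma'\varepsilon$, and write the multiplier of an arm's $j$-th reactive limit as $\pi_j/h'(4\mu_j+x_j)$. The stationarity conditions are

$$\pi_{N+1}=-\frac{\partial_{N+1}H}{\gamma'},\qquad \pi_j=-\frac{\partial_jH}{\gamma'}-s_{j+1}\pi_{j+1}\quad(1\le j\le N), \tag{9a}$$

$$\frac1\varepsilon=\frac{\partial_0H}{\gamma'}+s_1\pi_1+\tilde s_1\tilde\pi_1. \tag{9b}$$

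Since $|s_j|\le1/4+O(\eta)$, backward induction in (9a) gives $\pi_j\in[1/2,3/2]$. If an arm is tight with pattern $\tau$, Lemma 2(ii) also gives

$$s_j\pi_j=\frac{\sigma_j}4(1-s_{j+1}\pi_{j+1})+O(\eta)\qquad(j\le N).$$

Unrolling this relation yields

$$s_1\pi_1=-\sum_{j=1}^N\tau_j4^{-j}+\tau_N4^{-N}s_{N+1}\pi_{N+1}+O(\eta).$$

Here $|s_{N+1}\pi_{N+1}|\le1/4+O(\eta)$. Hence, if both arms are tight with pattern $\tau$, the right side $R$ of (9b) satisfies

$$\Big|R-1+2\sum_{j=1}^N\tau_j4^{-j}\Big|\le\tfrac12\,4^{-N}+O(\eta)<4^{-N}. \tag{10}$$

To prove (ii), let $\tau$ be balanced. Use Lemma 2(iii) to form tight sequences of pattern $\tau$, with $f_N=0$ and with $\tilde f_N$ varying in $[-\rho/4,\rho/4]$. At the two endpoints, the left side of (7) takes the values $\pm1/16$. The additive error is $O(1/C)$, so $\tilde x_0-x_0$ changes sign.

At a zero of this difference, the two sequences form a point of $\mathcal P$. It passes both tests strictly, since both end flows exceed $\rho/10$. Define its multipliers by (9a), and then define $\varepsilon$ by (9b). The multipliers are positive, and (10) places $\varepsilon$ in the interior of $I_\tau$. The point satisfies the Karush–Kuhn–Tucker conditions and so minimizes $\Phi$. Lemma 1(iii) proves (ii).

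To prove (iii), suppose that a minimizer of $\Phi$ has both end flows positive. If $\varepsilon=0$, stationarity in $x_{N+1},\dots,x_1$ forces all multipliers to vanish, which contradicts stationarity in $x_0$. Thus $\varepsilon>0$ and (9) holds.

All multipliers in (9) are positive, so both arms are tight. By Lemma 2(iv), they have a common pattern $\tau$. Equation (7) and the bounds $|f_N|,|\tilde f_N|\le\rho$ give

$$\Big|\sum_{j=0}^N\tau_ja_j\Big|\le\tfrac12+O(1/C)<1.$$

The sum is an integer, so $\tau$ is balanced. By (10), $\varepsilon\in I_\tau$.

For any other coefficient, every solution therefore has an end line with zero active flow. On that line, $|W_{lm}|=1-q_e/\rho\le1-1/200$. $\square$

**Corollary 1.** *On these paths, the set of successful coefficients can have at least $2^{(n-10)/6}$ connected components. Deciding whether it is nonempty is NP-hard for data written in binary.*

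*Proof.* If all $a_j=0$, every pattern is balanced. If the $a_j$ are positive, a balanced pattern is a solution of PARTITION, which is NP-complete [15]. $\square$

In particular, it is NP-hard to decide whether the number of problematic lines, which the bisection in [1] tries to minimize, can be made zero.

**Corollary 2.** *A deterministic search that knows $N$ and learns only whether each trial coefficient succeeds needs at least $2^N$ trials to obtain a success in the worst case. This holds even if a successful coefficient in $[1/2,4]$ is promised.*

*Proof.* For each pattern $\tau$, take $a_j=2^j$ for $j\ge1$ and $a_0=-\sum_{j\ge1}\tau_j2^j$. Then $\tau$ is the only balanced pattern. These $2^N$ instances have nonempty, pairwise disjoint sets of successful coefficients, so a failed trial excludes at most one instance. $\square$

**Corollary 3.** *Let $\varepsilon_b>0$ lie outside the intervals of the balanced patterns, and solve (2) with $\varepsilon_l=0$. Let $\mathcal L^{\rm prob}$ consist of the lines whose $2\times2$ blocks have rank 2. With this set and the same $\varepsilon_b$, every $\varepsilon_l\ge0$ fails by $1/200$.*

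*Proof.* By Lemma 1(ii), the selected lines are end lines with $q_e=\underline q_e$. The given solution already minimizes their losses. Every solution of the new problem therefore solves the old one, and Theorem 2(iii) applies. $\square$

## V. RANK UNDER ARBITRARY LINE PENALTIES

We now allow each line its own nonnegative loss coefficient in (2). The upper bound of treewidth plus one still holds, because the completion in [1, Theorem 2] preserves all line entries. For general matrix completion, complete graphs attain that bound [16]. The next construction attains it with a feasible OPF instance under all these penalties at once.

Fix $k\ge1$ and $0<\theta\le1/k$, and put $t=\theta^2/5$ and $\xi=(t/(4k))^2$. Take main buses $0,\dots,k$. For each pair $l>m$, add a bus $u=u_{lm}$ joined to $l$ and $m$. This graph is a subdivision of $K_{k+1}$ and has treewidth $k$.

All lines have admittance $y=g-\mathrm i$, where $0<g\le\theta/5$. Line $(u,l)$ has the apparent-flow limit $|y|\xi$. Bus $u$ must inject at least $gt$ units of active power and $t$ units of reactive power. The cost is total active generation, and there are no contingencies.

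**Theorem 3.** *This OPF instance has a feasible point with all line angles at most $k\theta$. For every $\varepsilon_b\ge0$ and all nonnegative line-loss coefficients, every solution of the penalized relaxation has at least $k+1$ eigenvalues of size $\theta^2/10$ or more.*

*Proof.* Set $V_l=e^{\mathrm il\theta}$ and $V_{u_{lm}}=V_l$. Line $(u,l)$ then carries no power. With $\varphi=(l-m)\theta\in[\theta,1]$, the injections at $u$ are

$$g(1-\cos\varphi)+\sin\varphi>gt,\qquad 1-\cos\varphi-g\sin\varphi\ge\big(\tfrac{11}{24}-\tfrac15\big)\varphi^2>t.$$

This proves feasibility.

Up to a constant, the penalized objective is $\sum_ew_e(1-\operatorname{Re}W_e)$ with every $w_e\ge2g>0$. Let $\mathbf W$ be a solution. For each pair $l>m$, put $z=1-W_{ul}$ and $z'=1-W_{um}$. The line limit gives $|z|\le\xi$. The injection limits say that $\zeta=y^*(z+z'-t)$ has nonnegative real and imaginary parts. Hence

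$$\operatorname{Re}(z+z'-t)=\frac{g\operatorname{Re}\zeta+\operatorname{Im}\zeta}{|y|^2}\ge0, \tag{11}$$

with equality only if $z'=t-z$.

We claim that all values $z'$ can be replaced by $t-z$ simultaneously. Define a Hermitian matrix $\mathbf B$ on the main buses, with unit diagonal and

$$B_{lm}=\frac{1-t+z}{1-z}\qquad(l>m).$$

Then $|B_{lm}-(1-t)|\le3\xi$, so $\mathbf B\succeq(t-3k\xi)\mathbf I\succ0$. Choose unit vectors with $B_{lm}=\langle\mathbf x_l,\mathbf x_m\rangle$, where the inner product is linear in its first argument. For each added bus, set

$$\mathbf x_u=(1-z)\mathbf x_l+\sqrt{1-|1-z|^2}\,\mathbf e_u,$$

where the $\mathbf e_u$ are new orthonormal directions. The resulting Gram matrix has line entries $1-z$ and $1-t+z$, and it satisfies every constraint. This proves the claim. Optimality and (11) now force $z'=t-z$ for every pair.

In a Gram representation of $\mathbf W$ itself, the vectors of $u$ and $l$ are at distance $\sqrt{2\operatorname{Re}z}\le\sqrt{2\xi}$. Therefore

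$$|W_{lm}-(1-t)|\le|W_{lm}-W_{um}|+|z|\le\sqrt{2\xi}+\xi\le\frac t{2k}.$$

The submatrix of $\mathbf W$ on the $k+1$ main buses is thus at least $(t/2)\mathbf I$. Eigenvalue interlacing completes the proof. $\square$

## VI. CONCLUSIONS

Choosing a penalty can be harder than solving the power flow problem. For lossless stars with contingencies, deciding whether a successful penalty exists is strongly NP-hard although SCOPF is a linear program. For lossless paths on which OPF is convex, a uniform coefficient can have exponentially many windows of success, and detecting one is NP-hard. On other feasible instances, every reactive and line-loss penalty leaves the rank at treewidth plus one or higher.

These worst-case results do not conflict with the experiments in [1]. They use fixed voltage magnitudes and reactive lower limits. The path construction also uses exponentially small data, so its hardness is in the weak sense. Whether tuning a uniform coefficient is strongly NP-hard without contingencies remains open. The results do not cover other penalty families, such as penalties centered at a known operating point.
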